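\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}

\title{\Large\textbf{Choosing What to Measure for Causal Identification\\ Under Functional Dependencies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the problem of finding a cheapest set of variables whose joint distribution identifies a causal effect, given a causal graph in which some variables may be known to be functions of their parents. We assume that the measured variables have a strictly positive distribution and that treatments and outcomes are not functional. First, we show that one minimum cut solves the problem, optimally over all identifying formulas, when there is a single treatment and no measurable variable is a confounded instrument or a functional mediator. Second, we show that none of these three conditions can be dropped unless $\mathrm{P}=\mathrm{NP}$. Without functional variables, the problem is equivalent to minimum-cost satisfiability of monotone circuits, and one confounded instrument or a second treatment suffices to simulate any such circuit. Under the Exponential Time Hypothesis, there is then no polynomial-time $n^{o(1)}$-approximation and no $f(k)\,n^{o(k/\log k)}$-time algorithm for a budget of $k$, even if all $n$ variables can be measured at unit cost. Functional mediators alone make the problem hard to approximate. Together with one confounded instrument, they make it NP-complete to decide whether any choice of measurements works.
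\end{abstract}

\section{Introduction}

The causal effect $\Pr_{\mathbf{x}}(\Y)$ is the distribution that outcomes $\Y$ would have if treatments $\X$ were set to $\mathbf{x}$. Given a causal graph and a set $\V$ of observed variables, one can decide efficiently whether a strictly positive distribution $\Pr(\V)$ determines this effect~\cite{TP02a,HV06,SP06}. Someone planning a study faces an earlier question, since $\V$ has yet to be chosen. Each variable has a price, whether in money, patient burden or privacy, and some cannot be measured at all. What is the cheapest choice that identifies the effect?

This question has been answered for particular identifying formulas. A cheapest set for covariate adjustment can be found by network flow~\cite{AC96,ZLT19,SR22}, and there are efficient algorithms for finding front-door sets, including inclusion-minimal ones~\cite{JTB22,WZL24}. For general formulas, Tikka and Karvanen~\cite{TK18} developed methods for pruning variables that are not needed. Chen and Darwiche~\cite{CD24} uncovered a further source of savings. They showed that certain variables need not be observed once they are known to be \emph{functional,} that is, determined by their parents through some unknown function. These results do not find the cheapest choice over all identifying formulas, which can cost far less than any adjustment set.

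We address that problem here, under strict positivity and for non-functional treatments and outcomes. Its complexity depends on the number of treatments and on two kinds of variables. A \emph{confounded instrument} affects the outcomes only through the treatments, but has an ancestor that affects them by another route. A \emph{functional mediator} is reached from a treatment through functional variables only, itself included. The following table summarizes our results.

\begin{center}
\small
\begin{tabular}{|p{0.47\linewidth}|p{0.45\linewidth}|}
\hline
\textbf{Setting} & \textbf{Finding the cheapest measurements}\\
\hline
One treatment, and no measurable confounded instrument or functional mediator & One minimum cut (Theorem~\ref{thm:cut})\\
\hline
No functional variables, and either one confounded instrument or a second treatment & Equivalent to minimum-cost monotone circuit satisfiability; hard even with unit costs (Theorems~\ref{thm:circuit} and~\ref{thm:unit})\\
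\hline
One treatment, no confounded instrument, and measurable functional mediators & NP-hard to approximate within $2^{(\log n)^{1-\epsilon}}$ (Theorem~\ref{thm:mediator})\\
\hline
Measurable functional mediators, and either one confounded instrument or a second treatment & NP-complete to decide whether any solution exists (Theorem~\ref{thm:exist})\\
\hline
\end{tabular}
\end{center}

The second row rests on a structural result. Without functional variables, identifiability is a monotone Boolean function of the set of measured variables. We show that causal graphs and monotone circuits represent these functions with the same succinctness, up to a polynomial.

The closest hardness results that we know of concern other ways of attaining identifiability. It is NP-hard to choose a cheapest set of interventions~\cite{AEK22} or a cheapest set of edges to delete from the causal graph~\cite{AJM23}. The second problem is related to ours because measuring a confounder deletes a bidirected edge. Our results go past NP-hardness: they tie the approximability of choosing measurements to that of a canonical problem, and they locate the hardness a single variable away from a tractable class.

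Section~\ref{sec:prelim} reviews the needed background and Section~\ref{sec:designs} defines the problem. Section~\ref{sec:cut} presents the algorithm, Section~\ref{sec:circuits} the equivalence with circuits, and Section~\ref{sec:mediators} the results on functional mediators. We conclude in Section~\ref{sec:conclusion}. All proofs appear in the Appendix.

\section{Technical Preliminaries}
\label{sec:prelim}

Variables are discrete and have at least two states, with no upper bound on the number of states. We write variables in uppercase and sets of variables in bold. A variable counts as its own ancestor. When specifying a causal graph, we write $A\bi B$ for $A\leftarrow R\to B$, where $R$ is a new root that we call an \emph{auxiliary confounder.}

\subsection{Functional Identifiability}

A causal graph $G$ is a directed acyclic graph (DAG) on $n$ variables, and a model for $G$ gives each variable a conditional distribution given its parents. We are also given a set $\W$ of non-root \emph{functional} variables and only consider models in which their conditional distributions are deterministic. The treatments $\X$ and outcomes $\Y$ are disjoint, nonempty sets of non-functional variables.

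Let $\V\supseteq\X\cup\Y$ be the measured variables. The causal effect is \emph{F-identifiable} from $\V$ if any two such models that induce the same strictly positive $\Pr(\V)$ agree on $\Pr_{\mathbf{x}}(\mathbf{y})$ for all $\mathbf{x},\mathbf{y}$. This is the notion of~\cite{CD24} under the constraint $\Pr(\V)>0$. When $\W=\emptyset$, it is classical identifiability~\cite{Pearl09}.

The \emph{closure} $\cl(\V)$ is the smallest superset of $\V$ that contains every functional variable whose parents it contains~\cite{GVP90,CD24}. We call the variables outside $\cl(\V)$ \emph{open.} Thus a variable is open iff it is unmeasured and either is non-functional or has an open parent.

\subsection{Projections and Hedges}

A \emph{hidden path} is a directed path whose internal variables are all unmeasured. The \emph{projection} $G_\V$ is a graph on $\V$ with two kinds of edges between distinct variables. It has $A\to B$ if $G$ has a hidden path from $A$ to $B$. It has $A\bi B$ if some unmeasured, non-functional variable has hidden paths to both $A$ and $B$. This is the functional projection of~\cite{CD24}.

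A subset of $\V$ is \emph{c-connected} if the bidirected edges among its members connect it. Let $\D$ consist of the variables in $\V\setminus\X$ that have a directed path to an outcome avoiding $\X$. By a \emph{c-component} we always mean a maximal c-connected subset of $\D$.

\begin{definition}
A \underline{hedge} for a c-component $\Sb$ is a c-connected set $\Hb$ with $\Sb\subsetneq\Hb\subseteq\V$ such that every member of $\Hb$ has a directed path to $\Sb$ in $G_\V$ that stays within $\Hb$.
\end{definition}

When $\W=\emptyset$, the effect is identifiable iff $G_\V$ has no hedge, and the ID algorithm tests this in polynomial time~\cite{TP02b,HV06,SP06}. See~\cite{KMEK22} for the role of positivity and~\cite{AEK22} for this formulation of hedges.

\section{Measurement Designs}
\label{sec:designs}

A measured variable that is determined by the other measured variables rules out strict positivity. Our definition of the problem takes this into account.

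\begin{definition}
A \underline{design} is a set of variables $\V\supseteq\X\cup\Y$. It is \underline{admissible} if no $V\in\V$ belongs to $\cl(\V\setminus\{V\})$. It is \underline{identifying} if it is admissible and the causal effect is F-identifiable from $\V$.
\end{definition}

\begin{definition}
A \underline{measurement tuple} is $\langle G,\W,\X,\Y,c\rangle$, where $c$ gives each variable a nonnegative rational cost or the cost $\infty$. Variables of finite cost are \underline{measurable}, and they include $\X\cup\Y$. An \underline{optimal design} is an identifying design whose total cost is finite and as small as possible.
\end{definition}

One could also allow determined variables into a design and require positivity only of the remaining variables. This would not lower the optimal cost, since the determined variables can then be dropped~\cite[Theorems 13 and 15]{CD24}. The next proposition collects what we need from~\cite{CD24} in order to test a given design.

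\begin{proposition}
\label{prop:test}
Let $\V$ be a design.
\begin{itemize}
\item[(a)] Some model satisfies $\Pr(\V)>0$ iff $\V$ is admissible.
\item[(b)] If $\V$ is admissible, then it is identifying iff $G_\V$ has no hedge.
\item[(c)] If $\V$ is identifying, then so is every admissible superset of $\V$.
\end{itemize}
\end{proposition}

Hedges involve only ancestors of outcomes, so other variables never help. We assume from now on that every variable is an ancestor of an outcome. The two kinds of variables mentioned in the introduction are defined as follows.

\begin{definition}
A \underline{confounded instrument} is a non-treatment variable whose directed paths to outcomes all meet $\X$, and which has an ancestor with a directed path to an outcome avoiding $\X$. A \underline{functional mediator} is the last variable of a directed path $X\to W_1\to\cdots\to W_r$, where $r\ge1$, $X\in\X$ and $W_1,\dots,W_r\in\W$.
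\end{definition}

For example, $B$ is a confounded instrument in the graph with edges $B\to X\to Y$ and $B\bi Y$. It ceases to be one if we remove $B\bi Y$. A variable that affects an outcome by a route avoiding the treatments is never a confounded instrument, and a non-descendant of the treatments is never a functional mediator.

\section{Optimal Designs by Minimum Cuts}
\label{sec:cut}

We assume a single treatment $X$ in this section. Our starting point is a condition due to Tian and Pearl~\cite{TP02a}, who showed that it characterizes when the effect of $X$ on all other observed variables is identifiable.

\begin{definition}
A design $\V$ \underline{shields} $X$ if no bidirected path in $G_\V$ joins $X$ to a child of $X$ in $G_\V$.
\end{definition}

For a single outcome $Y$, this covers every design in which $\Z=\V\setminus\{X,Y\}$ satisfies the back-door or front-door criterion~\cite{Pearl09} in $G_\V$. In the first case, $Y$ is the only child of $X$, and a bidirected path between them would be a back-door path that $\Z$ does not block. In the second case, the children of $X$ lie in $\Z$, and no member of $\Z$ has a bidirected edge to $X$ or $Y$.

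\begin{proposition}
\label{prop:shield}
Every admissible design that shields $X$ is identifying. Conversely, every identifying design that contains no confounded instrument shields $X$.
\end{proposition}

Optimizing over shielding designs is not an ordinary separation problem, because measuring one variable may determine many others at no cost. We handle this by tracing each open variable up to a non-functional ancestor and back down. The two directions of travel are familiar from Bayes-ball~\cite{Shachter98} and trek separation~\cite{STD10}.

\begin{definition}
The \underline{measurement network} has three nodes $m_A$, $A\up$ and $A\dn$ for each variable $A$, and the following arcs:
\begin{enumerate}
\item $m_A\to P\up$ and $P\dn\to m_A$, whenever $P$ is $A$ or a parent of $A$;
\item $A\up\to A\dn$, whenever $A$ is not functional;
\item $A\up\to P\up$ and $P\dn\to A\dn$, whenever $A$ is functional and $P$ is a parent of $A$.
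\end{enumerate}
Node $m_A$ has infinite capacity. Nodes $A\up$ and $A\dn$ each have capacity $0$ if $A\in\{X\}\cup\Y$, capacity $\infty$ if $A$ is a functional mediator, and capacity $c(A)$ otherwise. The source is $m_X$. The sinks are the nodes $m_T$ for $T\in\T$, where $\T$ consists of the non-functional variables that have $X$ or a functional mediator as a parent.
\end{definition}

A \emph{cut} is a set of nodes that meets every path from the source to a sink. Measuring a variable removes both of its copies for the price of one, so we might expect a minimum cut to lose a factor of two. The main step in the next result is to show that one copy of each measured variable always suffices.

\begin{theorem}
\label{thm:cut}
Consider a measurement tuple with one treatment $X$. Compute a minimum cut of its measurement network. If the cut has finite capacity, let $\V$ consist of $X$, $\Y$ and the variables with a copy in the cut, and repeatedly remove any $V\in\V$ that lies in $\cl(\V\setminus\{V\})$. Otherwise, return FAIL.
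\begin{itemize}
\item[(a)] The returned design is identifying. It is cheapest among the admissible designs that shield $X$ and contain no functional mediator. FAIL is returned iff no such design has finite cost.
\item[(b)] If no confounded instrument and no functional mediator is measurable, then the returned design is optimal, and FAIL is returned iff no identifying design has finite cost.
\end{itemize}
\end{theorem}

The network has size linear in that of $G$, so the procedure takes polynomial time. To illustrate it, assume unit costs and consider the graph with edges
\[
X\to M\to Y,\qquad A\to A_i,\qquad X\leftarrow A_i\to M,\qquad X\leftarrow U_i\to Y\qquad (i=1,\dots,r),
\]
where $r\ge2$. There is no front-door set, and every back-door set contains $U_1,\dots,U_r$. If no variable is functional, then every identifying design contains $A_1,\dots,A_r$. Suppose now that $A_1,\dots,A_r$ are functional. The procedure then returns $\{X,Y,A,M\}$, whose identifying formula is
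\[
{\Pr}_x(y)=\sum_{a,m}\Pr(m|x,a)\sum_{x'}\Pr(y|x',a,m)\Pr(x',a).
\]
Four measurements suffice for every $r$. Without the functional dependencies, or with back-door adjustment alone, more than $r$ are needed.

\section{Designs and Monotone Circuits}
\label{sec:circuits}

We next relax the conditions of Theorem~\ref{thm:cut}(b) on treatments and instruments by the smallest possible amount.

\begin{definition}
A measurement tuple with one outcome is of \underline{type I} if it has one treatment and exactly one confounded instrument. It is of \underline{type II} if it has two treatments and no confounded instrument.
\end{definition}

We assume $\W=\emptyset$ in this section, so every design is admissible. A \emph{monotone circuit} $\Phi$ is built from inputs using binary $\wedge$ and $\vee$ gates. For a set $I$ of inputs, $\Phi(I)$ is the output when exactly the inputs in $I$ are true. We say that $I$ \emph{satisfies} $\Phi$ if $\Phi(I)=1$.

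\begin{definition}
\label{def:circuit}
The \underline{circuit graph} $G(\Phi)$ is the causal graph with the following edges, where $o$ is the output of $\Phi$.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
& directed & bidirected\\
\hline
once & $B\to X\to Y$,\quad $O\to A_o$ & $X\bi O\bi B\bi Y$\\
for each input $i$ & $U_i\to A_i\to Y$,\quad $U_i\to B$ & \\
for each gate $g=a\wedge b$ & $A_g\to A_a$,\quad $A_g\to A_b$ & $A_g\bi B$\\
for each gate $g=a\vee b$ & $A'_g\to A_a$,\quad $A_g\to A_b$ & $A_g\bi A'_g\bi B$\\
\hline
\end{tabular}
\end{center}
We let $\V_0$ consist of all variables other than the $U_i$ and the auxiliary confounders, and we put $\V_I=\V_0\cup\{U_i:i\in I\}$.
\end{definition}

The outcome is $Y$. With treatment $X$ we get a tuple of type I, whose confounded instrument is $B$. With treatments $\{X,B\}$ we get a tuple of type II. The idea is that a hedge must lead from $O$ to $Y$ through false gates. Directed edges force it to contain one argument of each $\wedge$ gate that it visits, and bidirected edges force it to contain both arguments of each $\vee$ gate.

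\begin{theorem}
\label{thm:circuit}
Suppose there are no functional variables.
\begin{itemize}
\item[(a)] For every monotone circuit $\Phi$ and either choice of treatments, the design $\V_I$ is identifying in $G(\Phi)$ iff $I$ satisfies $\Phi$.
\item[(b)] For every causal graph and any treatments and outcomes, one can construct in polynomial time a monotone circuit, with one input per variable, that is satisfied exactly by the identifying designs.
\end{itemize}
\end{theorem}

Part (b) unrolls a fixed-point computation, as was done for intervention design in~\cite{EAE24}. Here the projection itself changes with the design, so we have to carry out that computation on $G$.

Consider the circuit that consists of a single input, and write $U,A$ for its two variables. The effect of $X$ is not identifiable from $\V_0=\{B,X,Y,O,A\}$. Measuring $U$ does not shield $X$, as the path $X\bi O\bi B\bi Y$ remains. It does identify the effect:
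\[
{\Pr}_x(y)=\sum_{u,a}\Pr(u,a)\sum_b q_{ua}(b)\,q_{ua}(y|b,x),\quad\text{where}\quad q_{ua}(b,x,y)=\sum_o\Pr(o)\Pr(b,x,y|u,o,a).
\]

\begin{corollary}
\label{cor:equiv}
Without functional variables, finding an optimal design and finding a cheapest satisfying set of a monotone circuit reduce to each other in polynomial time, with the costs of solutions preserved. For costs in $\{0,1,\infty\}$, deciding whether some identifying design costs at most $k$ is $\mathrm{W[P]}$-complete with parameter $k$. Both statements remain true for type I alone and for type II alone.
\end{corollary}

Corollary~\ref{cor:equiv} uses variables that are free and variables that cannot be measured. The problem remains hard when we simply ask for the fewest variables. We write ETH for the Exponential Time Hypothesis; see Appendix~\ref{app:complexity}.

\begin{theorem}
\label{thm:unit}
Fix type I or type II, and consider tuples of that type with no functional variables in which all $n$ variables have cost $1$.
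\begin{itemize}
\item[(a)] For every $\epsilon>0$, it is NP-hard to approximate the optimal cost within $2^{(\log n)^{1-\epsilon}}$.
\item[(b)] Under ETH, no polynomial-time algorithm finds an identifying design within a factor $n^{o(1)}$ of optimal.
\item[(c)] Deciding whether some identifying design has at most $k$ variables is $\mathrm{W[1]}$-hard. Under ETH, it cannot be done in time $f(k)\,n^{o(k/\log k)}$ for any computable $f$.
\end{itemize}
\end{theorem}

Running the ID algorithm on every design with at most $k$ variables takes time $n^{k+O(1)}$. Under ETH, part (c) says that this exponent is optimal up to a logarithmic factor. Its proof needs a different construction, since a small design cannot afford a variable for every gate. It uses a long directed path to express a disjunction of any size with three measured variables.

\section{Designs with Functional Mediators}
\label{sec:mediators}

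We now turn to the last condition of Theorem~\ref{thm:cut}(b). Consider the front-door graph with edges $X\to F\to Y$ and $X\bi Y$, and suppose that $F$ is a function of $X$ and several other causes. We must measure $F$, so positivity requires that one of these causes stay unmeasured. We must then measure enough variables to keep that cause from confounding $F$ with $Y$. The choice of which cause to leave unmeasured makes the problem hard.

\begin{theorem}
\label{thm:mediator}
Consider tuples with one treatment, one outcome, no confounded instrument and costs in $\{0,1,\infty\}$, in which functional mediators may be measurable. For every $\epsilon>0$, it is NP-hard to approximate the optimal cost within $2^{(\log n)^{1-\epsilon}}$.
\end{theorem}

Without functional variables, it is at least easy to tell whether a solution exists: measure everything measurable and run the ID algorithm. With functional variables, that design may be inadmissible, and deciding what to leave out is intractable.

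\begin{theorem}
\label{thm:exist}
Deciding whether a measurement tuple has an identifying design of finite cost is NP-complete. With measurable functional mediators allowed, this holds for type I alone and for type II alone.
\end{theorem}

This result applies even after all measurable variables have been recorded. It is NP-complete to decide whether the effect can be identified, under strict positivity, from some subset of the recorded variables.

\section{Conclusion}
\label{sec:conclusion}

We studied the cheapest measurements that identify a causal effect. A minimum cut finds them when there is one treatment and no measurable confounded instrument or functional mediator, and it exploits the remaining functional dependencies in full. One confounded instrument or a second treatment lets the problem express arbitrary monotone circuits. Functional mediators are a separate source of hardness.

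Our results assume unrestricted state spaces, non-functional treatments and outcomes, and strict positivity of the chosen design. The proofs of Theorems~\ref{thm:mediator} and~\ref{thm:exist} rely on the last assumption. They do not cover studies that measure an inadmissible set and assume positivity on several overlapping subsets of it.

\appendix

\section{More on Complexity Assumptions}
\label{app:complexity}

ETH states that for some $\delta>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$~\cite{IP01}. We use four published results.
\begin{itemize}
\item[(R1)] Deciding whether a monotone circuit has a satisfying set of size at most $k$ is $\mathrm{W[P]}$-complete with parameter $k$~\cite{DF99}.
\item[(R2)] For every $\epsilon>0$, it is NP-hard to approximate the smallest size of a satisfying set within $2^{(\log s)^{1-\epsilon}}$, for monotone formulas of size $s$ that are conjunctions of disjunctions of conjunctions~\cite{DS04}.
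\item[(R3)] Binary constraint satisfaction with $m$ constraints, each given as a list of allowed pairs, is $\mathrm{W[1]}$-hard with parameter $m$, as it includes the clique problem~\cite{DF99}. Under ETH, it has no $f(m)\,s^{o(m/\log m)}$-time algorithm, where $s$ is the input size and $f$ is computable~\cite{Marx10}.
\item[(R4)] Let $p>N$ be prime and let $h_a(i)=(ai\bmod p)\bmod L^2$ for $1\le a<p$. For every $I\subseteq\{1,\dots,N\}$ with $|I|\le L$, some $h_a$ is injective on $I$~\cite{FKS84}.
\end{itemize}

\section{Proofs}

Two facts follow directly from the definition of closure and are used throughout. First, an unmeasured child of an open variable is open. Second, a variable is open iff it is the end of a \emph{source path} that avoids $\V$. Here a source path is a directed path, possibly of length zero, whose first variable is non-functional and whose other variables are functional.

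\subsection*{Proof of Proposition~\ref{prop:test}}

\begin{proof}
(a) If $V\in\cl(\V\setminus\{V\})$, then $V$ is a function of the other measured variables. It has at least two states, so $\Pr(\V)$ has a zero.

Suppose $\V$ is admissible. For each $V\in\V$, choose a source path to $V$ that avoids $\V\setminus\{V\}$. Give each variable one bit for every chosen path that contains it, and make the variables on no chosen path constant. The first variable of each path draws the bit of that path uniformly and independently, and the other variables on the path copy it. This model respects $\W$. Each measured variable lies only on its own path, so the measured variables are independent fair bits.

(b) We use two results of~\cite{CD24}, both valid under any positivity constraints. Their Theorem 13 states that F-identifiability is unchanged if each unmeasured functional variable is deleted after joining its parents to its children. Their Theorem 17 states that F-identifiability coincides with classical identifiability if every functional variable has an unmeasured parent.

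Apply the first result to obtain a graph $G'$. The source paths in (a) show that every remaining functional variable has an unmeasured parent in $G'$. By the second result, $\V$ is identifying iff the effect is classically identifiable in $G'$. The classical projection of $G'$ on $\V$ is $G_\V$, so the hedge criterion applies.

(c) Two models that induce the same strictly positive distribution on a superset of $\V$ also do so on $\V$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:shield}}

\begin{lemma}
\label{lem:hedge}
For any set of treatments: (a) every hedge contains a treatment; (b) if a treatment $X$ has both a child and a bidirected neighbor in a c-component $\Sb$, then $\Sb\cup\{X\}$ is a hedge.
\end{lemma}

\begin{proof}
Let $\Hb$ be a hedge for $\Sb$. Some $A\in\Hb\setminus\Sb$ has a bidirected edge to $\Sb$, so $A\notin\D$ by the maximality of $\Sb$. There is a directed path from $A$ to $\Sb$ within $\Hb$. It must contain a treatment, as otherwise $A\in\D$. Part (b) is immediate from the definition.
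\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shield}]
A hedge contains $X$ by Lemma~\ref{lem:hedge}(a). Since $X\notin\D$, it also contains a child of $X$, and it is c-connected. Hence a shielding design has no hedge, and Proposition~\ref{prop:test}(b) gives the first claim.

Now suppose that $\V$ contains no confounded instrument and does not shield $X$. Take a simple path $X\bi V_1\bi\cdots\bi V_r$, where $V_r$ is a child of $X$ in $G_\V$. Then $V_r\in\D$, because $V_r$ is an ancestor of an outcome and $G$ is acyclic. If some $V_i$ is outside $\D$, take the last one. The variable that witnesses $V_i\bi V_{i+1}$ is an ancestor of $V_i$ and reaches an outcome through $V_{i+1}$ while avoiding $X$. This makes $V_i$ a confounded instrument, a contradiction. So $V_1,\dots,V_r$ lie in one c-component, and Lemma~\ref{lem:hedge}(b) gives a hedge.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cut}}

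For a design $\V$, let $\Gamma_\V$ be the undirected graph on all variables that joins $P$ and $A$ whenever $P$ is an open parent of $A$. It depends on $\V$ only through $\cl(\V)$. We write $\Gamma_\V[\K]$ for the subgraph induced by $\K$. The next lemma holds for any set of treatments.

\begin{lemma}
\label{lem:gamma}
(a) The two hidden paths that witness a bidirected edge of $G_\V$ are paths of $\Gamma_\V$. (b) If $\Gamma_\V[\K]$ is connected and every open variable of $\K$ has a child in $\K$, then $\K\cap\V$ is empty or c-connected.
\end{lemma}

\begin{proof}
(a) The paths start at an open variable, so their internal variables are open.

(b) We may assume $|\K|\ge2$. Variables in $\cl(\V)\setminus\V$ are isolated in $\Gamma_\V$, so every member of $\K$ is measured or open. From each $A\in\K$, follow children within $\K$ until reaching a measured variable $\phi(A)$, where $\phi(A)=A$ if $A$ is measured. Consider an edge of $\Gamma_\V[\K]$ between $A$ and its open parent $P$. Take a source path to $P$ that avoids $\V$. Its first variable has hidden paths to both $\phi(P)$ and $\phi(A)$, so these are equal or joined by a bidirected edge. Hence $\phi$ maps the connected set $\K$ onto a c-connected set, which is $\K\cap\V$.
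\end{proof}

\begin{lemma}
\label{lem:sinks}
A design $\V$ that contains no functional mediator shields $X$ iff $\Gamma_\V$ has no path from $X$ to $\T$.
\end{lemma}

\begin{proof}
Every open variable has a child, since it is a proper ancestor of an outcome. Lemma~\ref{lem:gamma}, applied to the components of $\Gamma_\V$, shows that two measured variables are connected in $\Gamma_\V$ iff they are joined by a bidirected path in $G_\V$. It remains to show that $\T$ and the children of $X$ in $G_\V$ meet the same components of $\Gamma_\V$.

Let $C$ be a child of $X$ in $G_\V$ and take a hidden path from $X$ to $C$. As $C$ is not a functional mediator, the path has a first non-functional variable $T$ after $X$, and $T\in\T$. Either $T=C$, or $T$ is open and the rest of the path lies in $\Gamma_\V$.

Conversely, let $T\in\T$ and let $C$ be the first measured variable on a directed path from $T$ to an outcome. Again $T$ and $C$ are equal or connected in $\Gamma_\V$. Since functional mediators are unmeasured, there is a hidden path from $X$ to $C$.
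\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Every design contains $X$ and $\Y$, so we may take their costs to be zero.

\smallskip\noindent\textbf{From cuts to designs.}
Take a cut of finite capacity and let $\V$ consist of $X$, $\Y$ and the variables with a copy in the cut. The cost of $\V$ is at most the capacity, and $\V$ contains no functional mediator.

Let $P$ be an open parent of $A$, and take a source path from some $U$ to $P$ that avoids $\V$. The network then has a path $P\up\to\cdots\to U\up\to U\dn\to\cdots\to P\dn$ that avoids the cut. Both $m_A$ and $m_P$ have an arc to $P\up$ and an arc from $P\dn$, so each reaches the other while avoiding the cut. A path from $X$ to $\T$ in $\Gamma_\V$ would therefore yield a path from the source to a sink that avoids the cut. So there is no such path in $\Gamma_\V$.

Removing a variable $V\in\cl(\V\setminus\{V\})$ leaves the closure unchanged, and hence also $\Gamma_\V$. It never removes $X$ or an outcome, since these are non-functional. The final design is admissible, and it shields $X$ by Lemma~\ref{lem:sinks}.

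\smallskip\noindent\textbf{From designs to cuts.}
Let $\V$ shield $X$ and contain no functional mediator. Let $\K$ be the component of $X$ in $\Gamma_\V$, so $\K\cap\T=\emptyset$ by Lemma~\ref{lem:sinks}. Define
\begin{align*}
\mathcal{C}&=\{V\dn:V\in\V\cap\K\}\cup\{V\up:V\in\V\setminus\K\},\\
\mathcal{R}&=\{m_A:A\in\K\}\cup\{A\up:A\in\K\text{ or }A\in\cl(\V)\setminus\V\}\cup\{A\dn:A\in\K\text{ and $A$ is open}\}.
\end{align*}
The capacity of $\mathcal{C}$ is the cost of $\V$. The set $\mathcal{R}$ contains the source and no sink. To show that $\mathcal{C}$ is a cut, we check that every arc with its tail in $\mathcal{R}$ has its head in $\mathcal{R}\cup\mathcal{C}$. Note first that
\begin{equation}
\label{eq:up}
P\up\in\mathcal{R}\cup\mathcal{C}\quad\text{for all }P\in\K\cup\cl(\V).
\end{equation}
\begin{itemize}
\item $m_A\to P\up$. Here $A\in\K$, so $P$ is in $\K$ or is not open, and (\ref{eq:up}) applies.
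\item $A\up\to P\up$. If $A\in\K$, we argue in the same way. If $A\in\cl(\V)\setminus\V$, then $P\in\cl(\V)$ and (\ref{eq:up}) applies.
\item $A\up\to A\dn$. Here $A$ is non-functional, so $A\notin\cl(\V)\setminus\V$ and thus $A\in\K$. If $A$ is measured, then $A\dn\in\mathcal{C}$. Otherwise $A$ is open and $A\dn\in\mathcal{R}$.
\item $P\dn\to A\dn$. Here $P\in\K$ is open, so $A\in\K$ and $A$ is measured or open. We conclude as in the previous case.
\item $P\dn\to m_A$. Here $P\in\K$ is open, so $A\in\K$.
\end{itemize}

The two directions show that the minimum cut capacity equals the least cost of an admissible shielding design without functional mediators, and that the procedure attains this cost. The returned design is identifying by Proposition~\ref{prop:shield}, which proves (a). Under the assumptions of (b), every identifying design of finite cost contains no functional mediator and shields $X$, again by Proposition~\ref{prop:shield}. So (b) follows from (a).
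\end{proof}

\subsection*{Proof of Theorem~\ref{thm:circuit}}

The projection of $G(\Phi)$ on $\V_I$ has the edges of Definition~\ref{def:circuit} that join measured variables, together with $A_i\bi B$ for each input $i\notin I$. We call $O$ and the variables $A_g,A'_g$ for gates $g$ the \emph{gate variables.} Let $\Z_I$ consist of $O$, the variables $A_g$ for all inputs and gates $g$ that are false under $I$, and the variables $A'_g$ for all false $\vee$ gates.

\begin{lemma}
\label{lem:gates}
The following hold in this projection.
\begin{itemize}
\item[(a)] If $\Phi(I)=0$, then $\Z_I\cup\{B,X\}$ is c-connected, and each member of $\Z_I$ has a directed path to $Y$ within $\Z_I\cup\{Y\}$.
\item[(b)] If a c-connected set $\Hb$ contains $O$, and each gate variable in $\Hb$ has a child in $\Hb$, then $\Phi(I)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each member of $\Z_I$ has a bidirected edge to $B$, except for $A_g$ with $g$ an $\vee$ gate, which is joined to $B$ through $A'_g$. Also $X\bi O$. A false $\wedge$ gate has a false argument, and both arguments of a false $\vee$ gate are false. So each gate variable in $\Z_I$ has a child in $\Z_I$. Following children leads to some $A_i$ and then to $Y$.

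(b) The set $\Hb$ contains $O$ and its only child $A_o$. It thus has at least two members, so each member has a bidirected neighbor in $\Hb$. We show by induction on the circuit that $A_g\in\Hb$ implies that $g$ is false. If $g$ is a true input, then $A_g$ has no bidirected edge and cannot be in $\Hb$. If $g=a\wedge b$, then $\Hb$ contains $A_a$ or $A_b$, so $g$ is false. If $g=a\vee b$, then $\Hb$ contains the only child $A_b$ of $A_g$. It also contains the only bidirected neighbor $A'_g$ of $A_g$, and hence the only child $A_a$ of $A'_g$. So $g$ is false. Taking $g=o$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}(a)]
The only bidirected neighbor of $Y$ is $B\notin\D$, so $\{Y\}$ is a c-component. If $\Phi(I)=0$, then $\Z_I\cup\{B,X,Y\}$ is a hedge for it by Lemma~\ref{lem:gates}(a).

Conversely, let $\Hb$ be a hedge for some $\Sb$. It contains a treatment, which has a directed path to $\Sb$ within $\Hb$. The only child of $B$ is $X$ and the only child of $X$ is $Y$, so $\Sb=\{Y\}$ and $X\in\Hb$. The only bidirected neighbor of $X$ is $O$, so $O\in\Hb$. Every member of $\Hb\setminus\Sb$ has a child in $\Hb$, so $\Phi(I)=0$ by Lemma~\ref{lem:gates}(b).
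\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}(b)]
Since $\W=\emptyset$, the open variables are the unmeasured ones. Let $\D^*$ consist of all non-treatment variables with a directed path to an outcome avoiding $\X$. This set does not depend on $\V$, and $\D=\D^*\cap\V$. For $T\in\D^*$, let $\Sb_T$ be the component of $T$ in $\Gamma_\V[\D^*]$.

An unmeasured member of $\Sb_T$ has a child in $\D^*$, and this child lies in $\Sb_T$. So each member of $\Sb_T$ has a directed path within $\Sb_T$ to $\Sb_T\cap\V$. The latter set is nonempty and is c-connected by Lemma~\ref{lem:gamma}(b). The hidden paths that witness a bidirected edge inside $\D$ lie in $\Gamma_\V[\D^*]$. Hence the sets $\Sb_T\cap\V$ are exactly the c-components.

We claim that $G_\V$ has a hedge iff there are $T\in\D^*$ and a set $\K\ni T$ such that
\begin{itemize}
\item[(i)] $\Gamma_\V[\K]$ is connected;
\item[(ii)] each member of $\K$ has a directed path to $\Sb_T$ in $G$ that stays within $\K$;
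\item[(iii)] $\K$ contains a treatment.
\end{itemize}
Given a hedge $\Hb$ for $\Sb$, choose $T\in\Sb$. Let $\K$ consist of $\Hb$ and all unmeasured variables with a hidden path to $\Hb$. These variables are joined to $\Hb$ by directed paths that lie in $\Gamma_\V[\K]$. Moreover, $\K$ contains the witnessing paths of all edges of $G_\V$ inside $\Hb$. This gives (i) and (ii), and Lemma~\ref{lem:hedge}(a) gives (iii).

Given $T$ and $\K$, let $\K'=\K\cup\Sb_T$. Then $\Gamma_\V[\K']$ is connected and each unmeasured member of $\K'$ has a child in $\K'$. So $\Hb=\K'\cap\V$ is c-connected by Lemma~\ref{lem:gamma}(b). Each member of $\Hb$ has a directed path within $\K'$ to the c-component $\Sb=\Sb_T\cap\V$. The measured variables on this path form a directed path of $G_\V$ within $\Hb$. By (iii), $\Hb\ne\Sb$, so $\Hb$ is a hedge. This proves the claim.

Now fix $T$ and let $\K_0$ contain all variables. Let $\K_{j+1}$ consist of the members of $\K_j$ that are connected to $T$ in $\Gamma_\V[\K_j]$ and have a directed path to $\Sb_T$ within $\K_j$. By induction, each $\K_j$ contains every set $\K\ni T$ that satisfies (i) and (ii). The sequence is decreasing, so $\K_n$ is a fixed point and itself satisfies (i) and (ii). Hence there is a hedge iff $\K_n$ contains a treatment for some $T$.

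An edge $P\to A$ of $G$ is present in $\Gamma_\V$ exactly when the bit $[P\notin\V]$ is true. Reachability has monotone circuits of polynomial size in the bits that say which nodes and edges are present. Composing these circuits computes the membership bits of $\Sb_T,\K_1,\dots,\K_n$ for all $T$. The existence of a hedge is thus computed by a monotone circuit of polynomial size in the bits $[P\notin\V]$.

By De Morgan's laws, the absence of a hedge is computed by such a circuit in the bits $[P\in\V]$. Conjoin it with the inputs for $\X\cup\Y$. The result is false on the empty set and true on the set of all variables, so any constants in the circuit can be removed by propagation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Theorem~\ref{thm:circuit}(b) gives one reduction. For the other, assign costs in $G(\Phi)$ as follows: $0$ to $\V_0$, the cost of input $i$ to $U_i$, and $\infty$ to the auxiliary confounders. By Proposition~\ref{prop:test}(c), every identifying design of finite cost extends at no cost to an identifying design $\V_I$. Now apply Theorem~\ref{thm:circuit}(a). The parameterized statement follows from (R1), after fixing inputs of cost $0$ to true and inputs of cost $\infty$ to false.
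\end{proof}

\subsection*{Proof of Theorem~\ref{thm:unit}}

\begin{proof}[Proof of (a)]
Let $\Phi$ have $r$ inputs, let $\mu\ge1$ be the smallest size of a satisfying set, and let $z=|\V_0|$. In $G(\Phi)$, replace each $U_i$ by $z$ roots with the same children, and replace each auxiliary confounder by $rz$ such roots. Give all variables cost $1$. The new graph has polynomial size and the same type.

A measured copy has no bidirected edge and lies in no hedge. A group of copies contributes its bidirected edge iff at least one copy is unmeasured. By Theorem~\ref{thm:circuit}(a), the optimal cost is therefore at most $(\mu+1)z\le2\mu z$.

Conversely, any identifying design $\V$ yields a satisfying set of size at most $|\V|/z$. If $\V$ contains all copies of some auxiliary confounder, take all $r$ inputs. Otherwise, take the inputs $i$ for which all copies of $U_i$ are in $\V$. This set satisfies $\Phi$ because $\V\cup\V_0$ is identifying.

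An approximation ratio $\rho$ for designs thus gives a ratio $2\rho$ for circuits. Now apply (R2) with a smaller $\epsilon$, which absorbs the factor $2$ and the polynomial growth in size.
\end{proof}

\begin{proof}[Proof of (b)]
We combine the above reduction with the hashing construction of Marx~\cite{Marx13}. Fix an integer $k$ and take a 3-CNF formula with $\nu$ variables. After padding, split its variables into $k$ blocks of size $\lceil\nu/k\rceil$. Let $\Phi$ have one input for each assignment to each block, so it has $N=k2^{\lceil\nu/k\rceil}$ inputs. The circuit checks that every block has a selected assignment and that every clause is satisfied by some selected assignment. It has a satisfying set of size at most $k$ iff the formula is satisfiable, and its size is at most $N^2$ for large $\nu$.

Let $L=\lfloor N^{1/k}\rfloor$ and choose a prime $p$ with $N<p\le2N$. Using the functions in (R4), define
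\[
\Psi(I)=\bigwedge_{1\le a<p}\ \ \bigvee_{0\le t_1,\dots,t_k<L^2}\Phi\bigl(\{i\in I:h_a(i)\in\{t_1,\dots,t_k\}\}\bigr).
\]
This is a monotone circuit of size $O(N^5)$. Every set of size at most $k$ that satisfies $\Phi$ also satisfies $\Psi$. If a set of size at most $L$ satisfies $\Psi$, then choosing $h_a$ injective on it shows that a set of size at most $k$ satisfies $\Phi$. If $\Psi$ is identically false, the formula is unsatisfiable. Otherwise, remove constants from $\Psi$ and apply the reduction in (a).

Suppose a polynomial-time algorithm has ratio $n^{o(1)}$. If the formula is satisfiable, the algorithm yields a satisfying set for $\Psi$ of size at most $2kN^{o(1)}$, which is at most $L$ for large $\nu$. If the formula is unsatisfiable, no satisfying set of size at most $L$ exists. We can thus decide satisfiability in time $O(N^\gamma)=O(2^{\gamma\nu/k})$, where $\gamma$ does not depend on $k$. For large $k$, this contradicts ETH.
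\end{proof}

\begin{proof}[Proof of (c)]
Take a binary constraint satisfaction instance with $m$ constraints on $\ell\le2m$ unknowns, each of which occurs in a constraint. Set $k=3+3m+\ell$.

\smallskip\noindent\textbf{Construction.}
Start with $B\to X\to Y$ and $B\bi Y$. Add a root $U_{i,a}\to B$ for each unknown $i$ and value $a$. For each constraint on unknowns $i,j$ with allowed pairs $(a_1,b_1),\dots,(a_r,b_r)$, add a separate path
\[
Q_0\to Q_1\to\cdots\to Q_r\to Q_{r+1}\to Y.
\]
Also add $U_{i,a_s}\to Q_s\leftarrow U_{j,b_s}$ for $1\le s\le r$, and the edges $Q_0\bi X$, $Q_0\bi B$ and $Q_0\bi Q_{r+1}$. Replace every auxiliary confounder by $k$ copies. The treatments are $\{X\}$ for type I and $\{X,B\}$ for type II. We show that the instance is satisfiable iff some identifying design has at most $k$ variables. The result then follows from (R3), since $k=O(m)$.

\smallskip\noindent\textbf{From solutions to designs.}
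Given a solution, measure $B,X,Y$ and the $\ell$ roots that correspond to its values. For each constraint, measure $Q_{s-1}$, $Q_s$ and $Q_{r+1}$, where $(a_s,b_s)$ is the pair that the solution uses. This design has $k$ variables.

Any hedge contains a treatment, and hence contains $X$ and is a hedge for the c-component $\{Y\}$. It must contain a bidirected neighbor of $X$, which is the variable $Q_{s-1}$ of some constraint. It then contains the only child $Q_s$ of that variable. But all parents of $Q_s$ are measured, so $Q_s$ has no bidirected edge. Hence there is no hedge.

\smallskip\noindent\textbf{From designs to solutions.}
Let $\V$ be identifying with $|\V|\le k$. Since $X\in\V$, each auxiliary confounder has an unmeasured copy. We have $B\in\V$, as otherwise $G_\V$ has both $X\to Y$ and $X\bi Y$, and Lemma~\ref{lem:hedge}(b) gives a hedge.

We also have $Q_{r+1}\in\V$ for every constraint. Otherwise, let $Q$ be the first measured variable on the path from $Q_0$ to $Y$. Then $Q\bi X$, and either $Q=Y$ or $Q\bi Y$. Since $Q\in\D$, Lemma~\ref{lem:hedge}(b) again gives a hedge. It follows that $B$ is the only bidirected neighbor of $Y$, so $\{Y\}$ is a c-component.

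Fix a constraint and list the measured variables among $Q_0,\dots,Q_{r+1}$ in order. The first has bidirected edges to $X$ and $B$. The last is $Q_{r+1}$, which equals the first or has a bidirected edge to it. Suppose that each variable strictly between the first and the last in this list has an unmeasured parent among the roots $U_{i,a}$. Then each of them has a bidirected edge to $B$. The list together with $\{B,X,Y\}$ is then a hedge for $\{Y\}$, which is impossible.

So the list has at least three members, and some $Q_s$ in it has both $U_{i,a_s}$ and $U_{j,b_s}$ measured. This leaves room for at most $\ell$ measured roots $U_{i,a}$, and every unknown has at least one. Each unknown therefore has exactly one, and the corresponding values satisfy every constraint.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mediator}}

\begin{proof}
Take a formula as in (R2). It is a conjunction of clauses, each clause is a disjunction of terms, and each term is a conjunction of inputs. We treat terms in different clauses as distinct.

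Start with $X\bi Y$. For each clause $j$, add a functional variable $F_j$ with $X\to F_j\to Y$. For each input $i$, add $A_i\to Y$. For each term $t$ of clause $j$, add a root $N_t$ with edges to $F_j$ and to $A_i$ for all inputs $i$ of $t$. The $A_i$ have cost $1$, the auxiliary confounder has cost $\infty$, and all other variables have cost $0$. Every variable other than $X$ reaches $Y$ while avoiding $X$, so there is no confounded instrument.

Let $\V$ be an identifying design of finite cost. It shields $X$ by Proposition~\ref{prop:shield}. Every $F_j$ is measured, as otherwise $G_\V$ has both $X\to Y$ and $X\bi Y$. By admissibility, clause $j$ has a term $t$ with $N_t$ unmeasured. If $A_i$ were unmeasured for some input $i$ of $t$, then $X\bi Y\bi F_j$ would join $X$ to its child. So $\{i:A_i\in\V\}$ satisfies the formula.

Conversely, let $I$ satisfy the formula. Measure $X$, $Y$, all $F_j$, the $A_i$ with $i\in I$, and the $N_t$ for all terms that are false under $I$. Each $F_j$ has an unmeasured root as a parent, so the design is admissible. An unmeasured $A_i$ has only measured parents and has $Y$ as its only child. Hence $X\bi Y$ is the only bidirected edge at $X$ or at $Y$. The children of $X$ in the projection are the $F_j$, so the design shields $X$. It is therefore identifying, and it costs $|I|$.

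The optimal cost thus equals the smallest size of a satisfying set, and (R2) applies.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exist}}

\begin{proof}
The problem is in NP by Proposition~\ref{prop:test}(b). For hardness, take a CNF formula on Boolean variables $1,\dots,\nu$. View it as a monotone circuit $\Phi$ whose $2\nu$ inputs are the literals $i$ and $\bar\imath$.

In $G(\Phi)$, delete $X\to Y$ and $B\bi Y$, and add $X\bi Y$. For each Boolean variable $i$, add a functional variable $F_i$ with parents $X,U_i,U_{\bar\imath}$ and child $Y$. Let $\mathbf{F}=\{F_1,\dots,F_\nu\}$. All variables except the auxiliary confounders are measurable. The two choices of treatments again give types I and II. Lemma~\ref{lem:gates} holds for the projection on $\V_I\cup\mathbf{F}$ with the same proof, since the gate variables keep their edges and $A_\lambda$ still has no bidirected edge when the literal $\lambda$ is in $I$.

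Suppose $\V$ is an identifying design of finite cost. Then $\mathbf{F}\subseteq\V$, as otherwise $G_\V$ has both $X\to Y$ and $X\bi Y$. By admissibility, the set $I=\{\lambda:U_\lambda\in\V\}$ contains no complementary literals. So $\V_I\cup\mathbf{F}$ is admissible, and it is identifying by Proposition~\ref{prop:test}(c). In its projection, $\{Y\}$ is a c-component and $F_1\bi B$. If $\Phi(I)=0$, then $\Z_I\cup\{B,X,F_1,Y\}$ is a hedge for $\{Y\}$ by Lemma~\ref{lem:gates}(a). Hence $\Phi(I)=1$, and $I$ extends to a satisfying assignment.

Conversely, let $I$ be the set of true literals in a satisfying assignment. The design $\V_I\cup\mathbf{F}$ is admissible. Suppose it has a hedge $\Hb$ for some $\Sb$. The hedge contains a treatment, so it contains $X$ and a child $F_i$ of $X$. The bidirected neighbors of $X$ are $O$ and $Y$, and $Y$ has no other bidirected neighbor. A bidirected path from $X$ to $F_i$ must therefore pass through $O$, so $O\in\Hb$.

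The c-component $\Sb$ contains a descendant of $X$. It is thus either $\{Y\}$ or $\{F_j,A_\lambda\}$, where $\lambda$ is the false literal of some Boolean variable $j$. In neither case does it contain a gate variable, so each gate variable in $\Hb$ has a child in $\Hb$. Lemma~\ref{lem:gates}(b) gives $\Phi(I)=0$, a contradiction. The design is therefore identifying.
\end{proof}

\end{document}
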